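# The Price of an Unknown Cost Distribution in Finite Control Models under Discounted Criterion

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with discrete-time Markov control processes whose transition law is known and whose cost at time $t$ is

$$\bar c(x_t,a_t,\eta_t),\qquad t=0,1,\ldots \tag{1}$$

Here $x_t$ is the state, $a_t$ is the action, and $\{\eta_t\}$ is an observed exogenous i.i.d. sequence with unknown distribution $\theta$. This is the model $\mathcal M_\eta$ of (Hilgert & Minjárez-Sosa, 2009). Those authors point out that an adaptive policy cannot be expected to minimize the discounted cost, because its first decisions rest on little data. They therefore construct policies that are optimal in the asymptotic sense of (Schäl, 1987). That criterion restarts the problem at the current state, so it forgives every early mistake, even one that can never be undone.

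We ask how large the forgiven loss has to be. Let $\alpha$ be the discount factor and $T=1/(1-\alpha)$. Let $\mathcal R(T)$ be the smallest excess discounted cost that a policy can guarantee without knowing $\theta$. Which orders of growth can $\mathcal R(T)$ have as $\alpha\to1$, and which feature of the model decides among them?

We answer this question for finite state, action and disturbance spaces, when $\theta$ ranges over all distributions or over any polytope of distributions. No recurrence or communication condition is imposed. Either $\mathcal R(T)$ is bounded, or $\mathcal R(T)=T^{\gamma+o(1)}$ with

$$\gamma\in\Big\{1,\ \frac23,\ \frac47,\ \frac8{15},\ \ldots,\ \frac{2^k}{2^{k+1}-1},\ \ldots\Big\}\cup\Big\{\frac12\Big\}. \tag{2}$$

Each of these exponents occurs. The integer $k$, which we call the *depth* of the model, is the number of rounds for which the controller can postpone a risky irreversible decision in a combinatorial game. We also show that logarithmic factors are sometimes unavoidable, and we find their smallest and largest possible powers at each finite depth.

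Section 2 presents the model, the related literature and the definition of the depth. Section 3 contains the main results and their proofs, and Section 4 closes with some remarks.

**Remark 1.1** *We write $\|\cdot\|$ for the maximum norm, $\mu(u)$ for the integral of $u$ with respect to $\mu$, and $L=\log T$. The letter $C$ denotes positive constants that may depend on the model, but not on $T$, $\theta$ or the policy. Estimates are asserted for all sufficiently large $T$, and $\asymp$ means equality up to such constants.*

## 2. The minimax adaptive control problem

### 2.1 Control model and admissible policies

Let $X$, $A$ and $S$ be the state, action and disturbance spaces. Let $\mathbb K=\{(x,a):a\in A(x)\}$ be the set of admissible pairs, $Q$ the transition law, and $\bar c:\mathbb K\times S\to\mathbb R$ the cost. The initial state $x_0$ is fixed. The controller knows these objects, and knows that $\theta$ belongs to a set $\Theta\subset\mathbb P(S)$.

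**Assumption 2.1** *The sets $X$, $A$ and $S$ are finite, and $\Theta$ is a nonempty convex polytope, for instance $\Theta=\mathbb P(S)$.*

This assumption is in force throughout. We delete from $S$ the points that no $\theta\in\Theta$ charges, and put $d=|S|$ and $c_\theta(x,a)=\sum_s\theta(s)\bar c(x,a,s)$.

At time $t$ the controller chooses $a_t$ and then observes $\eta_t$. The next state is drawn from $Q(\cdot|x_t,a_t)$, independently of the disturbances. A policy may use the whole history, may randomize, and may depend on $\alpha$. The policies that we construct are deterministic. We denote by $\mathbb F$ the set of deterministic stationary policies, and by $\hat\theta_t$ the empirical distribution of $\eta_0,\ldots,\eta_{t-1}$.

### 2.2 Discounted criterion and regret

Let $V_\theta(\pi)=E^\pi_\theta\sum_t\alpha^tc_\theta(x_t,a_t)$ and $V_\theta^*=\inf_\pi V_\theta(\pi)$. The *regret* of $\pi$ at $\theta$ is $V_\theta(\pi)-V^*_\theta$, and

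$$\mathcal R(T):=\inf_\pi\sup_{\theta\in\Theta}\,[V_\theta(\pi)-V_\theta^*]. \tag{3}$$

Adding a constant to $\bar c$ changes no regret, so the sign of the costs is immaterial.

### 2.3 Overview of related results

The results of (Hilgert & Minjárez-Sosa, 2009) cover Borel spaces and unbounded costs, but give no bound on (3). Sample complexity results such as (Zhou, Song & Yüksel, 2024) evaluate a policy computed from data already collected. For known transitions and fully observed costs, even adversarial ones, regret of order $\sqrt T$ is attainable under mixing (Even-Dar, Kakade & Mansour, 2009) or communication assumptions (Chandrasekaran & Tewari, 2023). These assumptions exclude the irreversible decisions studied here.

The numbers $2^k/(2^{k+1}-1)$ are known from bandit problems with a prescribed number of batches (Perchet et al., 2016; Gao et al., 2019) or a prescribed switching budget (Simchi-Levi & Xu, 2019). The last paper is the closest to ours. We borrow two ideas from this literature: the grid of decision times, which also appears in (Cesa-Bianchi, Dekel & Shamir, 2013), and lower bounds through a chain of nearby alternatives. In those problems the exponent is read from the budget. What is new here is that the list (2) is *complete* for the model (1), whatever the transition law and however the costs depend on $\eta$. In this respect our theorem is analogous to the classification of partial monitoring games (Bartók et al., 2014), which has only four classes.

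### 2.4 The depth of a model

We use standard facts on finite models from (Puterman, 1994, Chapters 6–9 and Appendix A).

**Regimes.** Let $g_\theta(x)$ be the optimal average cost from $x$. It is the minimum of the average costs of the policies in $\mathbb F$, so it is concave and piecewise linear in $\theta$. The multichain optimality equations give

$$D_\theta(x,a):=\sum_yQ(y|x,a)g_\theta(y)-g_\theta(x)\ge0 .$$

This is the permanent damage done by the action $a$.

A *regime* $r$ is a recurrent class of some $f\in\mathbb F$, together with the actions of $f$ on that class. Let $\nu_r$ be its stationary distribution on $\mathbb K$. The loss per period from waiting in $r$ is

$$w_\theta(r):=\nu_r(c_\theta-g_\theta)\ge0 .$$

Since $\nu_r(D_\theta)=0$, the function $D_\theta$ vanishes on the pairs of every regime. For each $\theta$ some $f\in\mathbb F$ is average optimal from all states. It satisfies $D_\theta(x,f(x))=0$ for all $x$, and all its regimes have $w_\theta=0$.

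For $U\subset\Theta$, a regime is *$U$-good* if $w_v(r)=0$ for all $v\in U$. Let $G(U)$ be the set of states that belong to a $U$-good regime.

**Reachability.** For $\mathbb L\subset\mathbb K$ and $Y\subset X$, consider the event that the process hits $Y$, having used only pairs of $\mathbb L$ beforehand. Some $f\in\mathbb F$ maximizes its probability from all initial states. Let $\mathrm{Reach}(\mathbb L,Y)$ be the set of states where the maximum is one. From these states, $f$ stays in $\mathrm{Reach}(\mathbb L,Y)$ until it hits $Y$, and the expected hitting time is at most $C$. By finiteness, there is $q>0$, independent of $(\mathbb L,Y)$, such that from every other state each policy fails with probability at least $q$.

**Triangulations.** For $J\subset S$, let $p_J$ be the restriction of vectors to the coordinates in $J$. Given an ordering of $S$, let $J_i$ be $S$ with its first $i$ elements removed, $0\le i\le d$.

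**Lemma 2.2** *For each ordering there are triangulations of the polytopes $p_{J_i}\Theta$ such that the restrictions $p_{J_i}\Theta\to p_{J_{i+1}}\Theta$ are simplicial, and $\theta\mapsto g_\theta$ is affine on each simplex of the triangulation of $\Theta$.*

**Proof.** This is the usual construction of (Rourke & Sanderson, 1972, Chapter 2). Subdivide $\Theta$ into a polytopal complex on whose cells $g$ is affine. For $i=1,\ldots,d$ in turn, subdivide $p_{J_i}\Theta$ by hyperplanes so that the image of each cell of the preceding complex is a union of cells.

Now work backwards from the point $p_{J_d}\Theta$. Suppose that the complex at level $i+1$ has been refined to a triangulation, and let $p$ be the restriction from level $i$. The sets $P\cap p^{-1}(\tau)$, with $P$ a cell at level $i$ and $\tau$ a simplex at level $i+1$, form a complex. Since $p(P)$ is a union of simplices, each open cell of this complex is mapped onto an open simplex. In particular, vertices are mapped to vertices. Triangulate the complex without adding vertices. ■

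We fix such triangulations for each of the finitely many orderings, and identify a simplex with its set of vertices. Let $\lambda_v(\theta)$ be the barycentric coordinate of $\theta$ at the vertex $v\in\Theta$. It is Lipschitz in $\theta$. The *carrier* of $\theta$ is the simplex $\{v:\lambda_v(\theta)>0\}$. We have

$$g_\theta=\sum_v\lambda_v(\theta)g_v,\qquad D_\theta=\sum_v\lambda_v(\theta)D_v,\qquad w_\theta=\sum_v\lambda_v(\theta)w_v. \tag{4}$$

**The game.** Fix $k\ge1$. To a function $m:S\to\{0,\ldots,k-1\}$ we attach the triangulation obtained by ordering $S$ by increasing $m$, with a fixed rule for ties. The sets $S_n=\{s:m(s)\ge n\}$ are then among the $J_i$.

**Definition 2.3** *A scenario of length $k$ is a tuple $z=(s_0,m,\sigma_0,\ldots,\sigma_{k-1})$ such that:*

*a) $s_0\in S$ and $m(s_0)=0$;*

*b) the $\sigma_n$ are nonempty sets of vertices whose union is a simplex of the triangulation attached to $m$;*

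*c) if $m(s)<k-1$ or $s=s_0$, then $v(s)>0$ for some $v\in\sigma_{m(s)}$.*

*The elements of $\bigcup_n\sigma_n$ are the vertices of $z$. The reports of $z$ are*

$$I_0(z)=s_0,\qquad I_1(z)=\big(s_0,m,(p_{S_n}\sigma_n)_{n<k}\big),$$

$$I_j(z)=\big(s_0,m,(\sigma_n)_{n<j},(p_{S_1}\sigma_n)_{n\ge j}\big),\qquad 2\le j\le k .$$

Each report determines the earlier ones, $I_j(z)$ determines $\sigma_0,\ldots,\sigma_{j-1}$, and $I_k(z)$ determines $z$.

Informally, $s_0$ is the first observation, and $\sigma_n$ lists the vertices whose weights in $\theta$ are visible at the $n$th scale. The number $m(s)$ is the scale of $\theta(s)$. Rare outcomes have small variance, which is why their coordinates are reported early. When $m\equiv0$, round $j\ge1$ simply reveals $\sigma_{j-1}$.

Write $z'\sim_jz$ if $I_j(z')=I_j(z)$, and put $U_j(z)=\bigcup_{n<j}\sigma_n$. The pairs that are *safe* in round $j$ are

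$$\mathbb L_j(z)=\{(x,a):D_v(x,a)=0\text{ for every vertex }v\text{ of every }z'\sim_jz\}.$$

Starting from $Z_{k+1}(z)=X$, define for $j=k,\ldots,0$

$$Y_j(z)=G(U_j(z))\cap\bigcap_{z'\sim_jz}Z_{j+1}(z'),\qquad Z_j(z)=\mathrm{Reach}(\mathbb L_j(z),Y_j(z)). \tag{5}$$

These sets depend on $z$ only through $I_j(z)$. Thus, after each report, the controller must travel by safe actions to a regime that is good for all the vertices revealed so far.

**Definition 2.4** *The model is $k$-solvable if some $a\in A(x_0)$ satisfies $D_\theta(x_0,a)=0$ for all $\theta\in\Theta$, and $Q(Z_0(z)|x_0,a)=1$ for all scenarios $z$ of length $k$. The depth $\kappa$ is the least $k\ge0$ for which the model is not $(k+1)$-solvable. If there is no such $k$, then $\kappa=\infty$.*

For each $k$, solvability is a finite condition that does not involve $\alpha$.

## 3. Classification of the finite models

Put

$$\gamma_k=\frac{2^k}{2^{k+1}-1},\qquad \beta_k=\frac{2^{k-1}-1}{2^{k+1}-1}.$$

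Our main results are the following.

**Theorem 3.1** *Suppose that Assumption 2.1 holds.*

*a) If $\kappa=0$, then $\mathcal R(T)\asymp T$.*

*b) If $\kappa=k$ with $1\le k<\infty$, then*

$$C^{-1}T^{\gamma_k}\le\mathcal R(T)\le C\,T^{\gamma_k}(\log T)^{\beta_k}.$$

*In particular, $\mathcal R(T)\asymp T^{2/3}$ when $\kappa=1$.*

*c) If $\kappa=\infty$ and $\theta\mapsto g_\theta(x_0)$ is not affine on $\Theta$, then*

$$C^{-1}\sqrt T\le\mathcal R(T)\le C\sqrt{T\log T}\,\log\log T .$$

*d) If $\theta\mapsto g_\theta(x_0)$ is affine on $\Theta$, then $\kappa=\infty$ and $\mathcal R(T)\le C$.*

*e) Suppose that every $\theta\in\Theta$ has full support. Then either $\kappa\le\dim\Theta$ or $\kappa=\infty$, and in case c) we have $\mathcal R(T)\asymp\sqrt T$.*

It follows that $\kappa$ does not depend on the chosen triangulations. The next theorem shows that neither bound in b) can be improved, for any $k$.

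**Theorem 3.2** *For all integers $k\ge1$ and $0\le b\le2^{k-1}-1$ there is a finite model, with deterministic transitions and $\Theta=\mathbb P(S)$, for which*

$$\mathcal R(T)\asymp T^{\gamma_k}(\log T)^{b/(2^{k+1}-1)} .$$

After some preliminaries, we prove the lower bounds in Subsection 3.2 and construct the policies in Subsections 3.3 and 3.4. The two theorems are proved in Subsections 3.5 and 3.6.

### 3.1 Preliminaries

An *occupation measure* is a measure $\mu(x,a)=\sum_t\alpha^tP(x_t=x,a_t=a)$ generated by some policy, either under some disturbance law or conditionally on the disturbance sequence. We write $\mu^\pi_\theta$ for the one generated by $\pi$ under $\theta$. Put

$$\Delta_\theta(\mu)=\mu(c_\theta)-Tg_\theta(x_0).$$

Clearly $|\Delta_\theta(\mu)|\le CT$ and

$$|\Delta_\theta(\mu)-\Delta_{\theta'}(\mu)|\le CT\|\theta-\theta'\|. \tag{6}$$

**Lemma 3.3** *a) Let $u:\mathbb K\to\mathbb R$, and let $u^f(x)$ be its long-run average from $x$ under $f\in\mathbb F$. For all $n\le\infty$,*

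$$\Big|\sum_{t<n}\alpha^t\big(E^f_xu(x_t,a_t)-u^f(x)\big)\Big|\le C\|u\| .$$

*b) If $\nu_r(u)\ge0$ for every regime $r$, then $\mu(u)\ge-C\|u\|$ for every occupation measure $\mu$.*

*c) The regret of $\pi$ at $\theta$ differs from $\Delta_\theta(\mu^\pi_\theta)$ by at most $C$. Moreover, for every occupation measure,*

$$\Delta_\theta(\mu)=\mu(c_\theta-g_\theta)+\alpha T\mu(D_\theta),\qquad \mu(c_\theta-g_\theta)\ge-C. \tag{7}$$

**Proof.** a) If $P$ is a finite stochastic matrix with Cesàro limit $P^*$, the partial sums of $P^t-P^*$ are bounded. Apply Abel summation.

b) The discounted sum of $u$ is minimized by some $f\in\mathbb F$, and $u^f(x_0)$ is a convex combination of numbers $\nu_r(u)$. Apply a).

c) Part a) gives $|V_\theta^*-Tg_\theta(x_0)|\le C$. The identity in (7) follows by multiplying

$$Eg_\theta(x_t)=g_\theta(x_0)+\sum_{i<t}ED_\theta(x_i,a_i)$$

by $\alpha^t$ and summing. The inequality follows from b) and $w_\theta\ge0$. ■

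**Lemma 3.4** *Suppose that the regret of $\pi$ at $\theta$ is at most $R$, where $R\ge1$, and let $\mu=\mu_\theta^\pi$. For every vertex $v$ and every subset $U$ of the carrier of $\theta$,*

$$\mu(D_v)\le\frac{CR}{T\lambda_v(\theta)},\qquad \mu(X\setminus G(U))\le C+\sum_{v\in U}\frac{CR}{\lambda_v(\theta)} .$$

*The bound $\mu(X\setminus G(\emptyset))\le C$ holds for every occupation measure.*

**Proof.** By (4), $\sum_v\lambda_v\Delta_v(\mu)=\Delta_\theta(\mu)\le R+C$. By (7), each $\Delta_v(\mu)$ is at least $-C$. Hence $\Delta_v(\mu)\le CR/\lambda_v$, and (7) bounds both $\alpha T\mu(D_v)$ and $\mu(c_v-g_v)$ by $CR/\lambda_v$.

Let $\xi>0$ be smaller than all the positive values of $w_v(r)$, as $v$ ranges over the vertices and $r$ over the regimes. The function $\sum_{v\in U}(c_v-g_v)-\xi1_{X\setminus G(U)}$ has nonnegative mean on every regime. Lemma 3.3b gives the remaining assertions. ■

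We shall also change measure. Put $\chi^2(\theta,\theta')=\sum_s(\theta(s)-\theta'(s))^2/\theta'(s)$, with $0/0=0$. If the event $F$ concerns the states and actions up to time $n$, the Cauchy–Schwarz inequality gives

$$P^\pi_\theta(F)^2\le P^\pi_{\theta'}(F)\exp\{n\chi^2(\theta,\theta')\}. \tag{8}$$

The last preliminary result turns a solution of the game into a policy. A *reporting rule* consists of stopping times $1=t_0\le t_1\le\cdots\le t_k\le t_{k+1}=\infty$ of the disturbances, together with a report issued at each finite $t_j$ and computed from $\eta_0,\ldots,\eta_{t_j-1}$.

**Lemma 3.5** *Suppose that the model is $k$-solvable. For every reporting rule there is a policy with the following property. Fix a disturbance sequence for which the issued reports are the reports $I_j(z)$ of one scenario $z$, and let $\mu$ be the occupation measure conditional on that sequence. If $\tilde\theta$ is a convex combination of the vertices of $z$, then*

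$$\Delta_{\tilde\theta}(\mu)\le Ck+C\sum_{j=0}^k\ \sum_{t_j\le t<t_{j+1}}\alpha^t\max_{v\notin U_j(z)}\lambda_v(\tilde\theta). \tag{9}$$

*Here $C$ does not depend on $k$, and an empty maximum is zero.*

**Proof.** At time $0$ use the action of Definition 2.4. During $[t_j,t_{j+1})$, travel to $Y_j(z)$ through $\mathbb L_j(z)$ by a stationary policy. On arrival, follow a $U_j(z)$-good regime that contains the entrance state. If the reports are not those of a scenario, act arbitrarily.

We check that these instructions can be followed. The pairs of a regime belong to every $\mathbb L_i(z')$. So if one state of a regime belongs to $Z_i(z')$, all its states do. The regime chosen in round $j$ therefore stays in $Y_j(z)$, and the process stays in $Z_j(z)$ throughout the round. Moreover, $\mathbb L_j(z)\subset\mathbb L_{j+1}(z)$ and $Y_j(z)\subset Z_{j+1}(z)$, so $Z_j(z)\subset Z_{j+1}(z)$. The next round can thus begin even if the journey is unfinished.

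By (4), $D_{\tilde\theta}$ vanishes on every pair used, so $\Delta_{\tilde\theta}(\mu)=\mu(c_{\tilde\theta}-g_{\tilde\theta})$. Each journey contributes at most $C$. Conditionally on the disturbances, the times $t_j$ are deterministic. By Lemma 3.3a, the stay in a regime $r$ contributes $w_{\tilde\theta}(r)$ per period, with total error at most $C$. In round $j$, (4) gives $w_{\tilde\theta}(r)\le C\max_{v\notin U_j(z)}\lambda_v(\tilde\theta)$. ■

### 3.2 Lower bounds

**Proposition 3.6** *If $k\ge0$ and the model is not $(k+1)$-solvable, then $\mathcal R(T)\ge C^{-1}T^{\gamma_k}$.*

**Proof.** We use scenarios of length $k+1$, and constants may depend on $k$.

The last round of the game can always be won. Indeed, take an average optimal policy for the barycenter of the vertices of $z$. By (4), it uses only pairs of $\mathbb L_{k+1}(z)$, and its regimes are $U_{k+1}(z)$-good. Hence

$$Z_{k+1}(z)=X. \tag{10}$$

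Suppose that $\pi$ has regret at most $R=\delta T^{\gamma_k}$ on $\Theta$. We derive a contradiction for a small fixed $\delta>0$ and all large $T$. No constant below depends on $\delta$.

*Step 1: realization of the scenarios.* Fix a triangulation and a nonempty simplex $\sigma$. Split a unit mass equally among the distinct values of $p_{J_{d-1}}v$, $v\in\sigma$. Split each part equally among the distinct values of $p_{J_{d-2}}v$ that extend it, and continue down to $J_0=S$. This defines a convex combination $\bar\sigma$ of the vertices of $\sigma$. Its weights are at least $C^{-1}$, and $p_{J_i}\bar\sigma$ depends only on the set $p_{J_i}\sigma$.

Put $\varepsilon_n=R^{-1+2^{-n}}$, so that $\varepsilon_{n+1}^2=\varepsilon_n/R$ and $\varepsilon_k^{-2}=o(T)$. Define

$$\theta_z=\Big(1-\sum_{n=1}^k\varepsilon_n\Big)\bar\sigma_0+\sum_{n=1}^k\varepsilon_n\bar\sigma_n\in\Theta .$$

Then $\lambda_v(\theta_z)\ge\varepsilon_n/C$ for $v\in\sigma_n$. Let $\theta_{z,j}=\theta_z$ for $j\ge1$. Let $\theta_{z,0}$ be the point mass at $s_0$, which need not belong to $\Theta$. We claim that

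$$\chi^2(\theta_{z,j},\theta_{z'})\le C\varepsilon_j^2\qquad\text{if }z'\sim_jz\text{ and }0\le j\le k. \tag{11}$$

For $j=0$ this holds because $\theta_{z'}(s_0)\ge C^{-1}$.

For $j=1$, the terms of $\theta_z$ and $\theta_{z'}$ with $n\le m(s)$ agree at $s$. If $m(s)=k$, there is no difference at $s$. Otherwise the difference is at most $C\varepsilon_{m(s)+1}$, while $\theta_{z'}(s)\ge\varepsilon_{m(s)}/C$ by Definition 2.3c. So $s$ contributes at most $C/R=C\varepsilon_1^2$.

For $j\ge2$, the two distributions agree on $S_1$. Outside $S_1$ they differ by at most $C\varepsilon_j$ and are bounded below by $C^{-1}$. This proves (11).

Since $R/\varepsilon_k=\delta^{1/\gamma_k}T$, Lemma 3.4 gives

$$\mu^\pi_{\theta_z}(x,a)\le C\delta^{1/\gamma_k}\quad\text{if }D_v(x,a)>0\text{ for some vertex }v\text{ of }z, \tag{12}$$

$$\mu^\pi_{\theta_{z,j}}\big(X\setminus G(U_j(z))\big)\le C\varepsilon_j^{-2},\qquad 0\le j\le k. \tag{13}$$

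*Step 2: induction on the rounds.* We prove the following statement for $j=0,\ldots,k+1$, with constants $K_j$ and $p_j>0$.

$(H_j)$ *For some scenario $z$, under $\theta_{z,j}$, the process visits $X\setminus Z_j(z)$ by time $K_j\varepsilon_j^{-2}$ with probability at least $p_j$.*

This suffices, because $(H_{k+1})$ contradicts (10).

Some first action $a$ has probability at least $1/|A|$. If $D_\theta(x_0,a)>0$ for some $\theta\in\Theta$, then (7) gives regret at least $T/C$, which is impossible for small $\delta$. Since the model is not $(k+1)$-solvable, it follows that $Q(Z_0(z)|x_0,a)<1$ for some $z$. This proves $(H_0)$.

Assume $(H_j)$ with $j\le k$, and work under $\theta_{z,j}$. With probability at least $qp_j$, the visit in $(H_j)$ occurs and, from the first such visit, the process fails to reach $Y_j(z)$ through $\mathbb L_j(z)$. Put

$$n=\lceil K_j\varepsilon_j^{-2}\rceil,\qquad n'=n+\lceil K\varepsilon_j^{-2}\rceil .$$

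For fixed $K$ and large $T$ we have $\alpha^{n'}\ge1/2$. By (13), the probability of avoiding $G(U_j(z))$ throughout $[n,n']$ is at most $C/K$. Choose $K$ so that this is at most $qp_j/2$.

Then, with probability at least $qp_j/2$, by time $n'$ the process either uses a pair outside $\mathbb L_j(z)$ or visits a state of $G(U_j(z))\setminus Y_j(z)$. One particular pair or state therefore occurs by time $n'$ with probability at least $qp_j/(2|\mathbb K|+2|X|)$.

In the case of a pair, choose $z'\sim_jz$ having a vertex $v$ with $D_v>0$ at that pair. In the case of a state, choose $z'\sim_jz$ such that the state lies outside $Z_{j+1}(z')$. By (8) and (11), the same event has probability at least a constant $p_{j+1}>0$ under $\theta_{z'}$. For small $\delta$ the first case contradicts (12). The second case gives $(H_{j+1})$. ■

### 3.3 Adaptive policies for an arbitrary polytope of distributions

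**Proposition 3.7** *If the model is $k$-solvable and $\sqrt{LT}\le R\le T$, then*

$$\mathcal R(T)\le C\Big(kR+\frac T{\sqrt L}\,(L/R)^{1-2^{-k}}\Big). \tag{14}$$

*Neither $C$ nor the required size of $T$ depends on $k$ or $R$.*

**Proof.** We construct a reporting rule and apply Lemma 3.5. The rule involves a constant $B\ge1$, fixed in Step 3. Until then, the constants do not depend on $B$.

*Step 1: thresholding.* Let $N$ bound the number of vertices in each triangulation of $\Theta$. For a fixed ordering, let $\lambda^i_v(\theta)$ be the sum of $\lambda_{v'}(\theta)$ over the vertices $v'$ with $p_{J_i}v'=p_{J_i}v$. By Lemma 2.2, this is a barycentric coordinate of $p_{J_i}\theta$, so it depends only on $p_{J_i}\theta$. For $0\le\tau<N^{-d}$, put

$$\sigma(\theta,\tau)=\{v:\lambda_v^i(\theta)>N^i\tau\text{ for }i=0,\ldots,d\}.$$

A class of vertices at level $i$ with weight above $N^i\tau$ contains a class at level $i-1$ with weight above $N^{i-1}\tau$. Hence $\sigma(\theta,\tau)$ is nonempty, and

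$$p_{J_i}\sigma(\theta,\tau)=\{p_{J_i}v:\lambda^l_v(\theta)>N^l\tau\text{ for all }l\ge i\}.$$

In particular, this projection depends only on $p_{J_i}\theta$ and $\tau$. Also,

$$\lambda_v(\theta)>N^d\tau\ \Longrightarrow\ v\in\sigma(\theta,\tau)\ \Longrightarrow\ \lambda_v(\theta)>\tau. \tag{15}$$

*Step 2: estimation.* Put $s_0=\eta_0$. Let $t_1$ be the first time $t\ge R$ with $\hat\theta_t(s_0)>B\sqrt{L/t}$. If $t_1<\infty$, define

$$h=L/t_1,\qquad \varepsilon_n=h^{1-2^{-n}},\qquad t_j=\lceil L\varepsilon_j^{-2}\rceil\quad(1\le j\le k).$$

Thus $h\le\varepsilon_n$, $\varepsilon_{n+1}^2=h\varepsilon_n$, and $t_{j+1}\varepsilon_j\le2t_1$ for $j<k$. Let

$$m(s)=\max\{n\le k-1:\hat\theta_{t_1}(s)\le B\varepsilon_n\}.$$

Then $m(s_0)=0$. From now on we use the triangulation attached to $m$.

For each $n<k$ we build an estimate $\theta^{(n)}\in\Theta$ in at most three stages. Its coordinate $s$ is fixed at time

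$$t(s,n)=\begin{cases}t_1,&m(s)\ge n,\\ t_2,&1\le m(s)<n,\\ t_{n+1},&m(s)=0<n.\end{cases}$$

At each stage, the new coordinates are chosen as close as possible to their current empirical frequencies. The only constraint is that the coordinates fixed so far must extend to an element of $\Theta$.

By the error bound of (Hoffman, 1952), if $\theta\in\Theta$ and $y\in p_J\Theta$, then $y$ has an extension in $\Theta$ within distance $C\|y-p_J\theta\|$ of $\theta$. Applying this at each stage, with $\theta$ the true distribution, gives

$$\|\theta^{(n)}-\theta\|\le C\max_s|\hat\theta_{t(s,n)}(s)-\theta(s)|. \tag{16}$$

Let $\Omega_0$ be the event that

$$|\hat\theta_t(s)-\theta(s)|\le3\sqrt{\theta(s)L/t}+3L/t\qquad\text{for all }s\text{ and all }t\le T^2 .$$

Bernstein's inequality gives $P(\Omega_0^c)\le2d/T$. Let $\Omega_1=\Omega_0\cap\{t_1\le T\}$. On $\Omega_1$ we have $t_k\le T^2$ and

$$\theta(s)\le2\hat\theta_{t_1}(s)+16h\le CB\varepsilon_{m(s)} .$$

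In the three cases defining $t(s,n)$, the quantity $\theta(s)L/t(s,n)$ is therefore at most $CB\varepsilon_nh$, $CB\varepsilon_1\varepsilon_2^2=CBh^2$ and $\varepsilon_{n+1}^2$, respectively. So on $\Omega_1$,

$$\frac{\theta(s)L}{t(s,n)}\le CB\varepsilon_{n+1}^2,\qquad |\hat\theta_{t(s,n)}(s)-\theta(s)|\le C\sqrt B\,\varepsilon_{n+1}. \tag{17}$$

By (16), there is a constant $C_1$ such that, on $\Omega_1$,

$$|\lambda_v(\theta^{(n)})-\lambda_v(\theta)|\le\rho_n:=C_1\sqrt B\,\varepsilon_{n+1}\qquad\text{for all }v. \tag{18}$$

*Step 3: the scenario.* Put $\tilde\theta=\theta^{(k-1)}$ and

$$\sigma_n=\sigma(\theta^{(n)},2\rho_n)\quad(n<k-1),\qquad \sigma_{k-1}=\sigma(\tilde\theta,0).$$

The thresholds are below $N^{-d}$ for large $T$. Let $z=(s_0,m,\sigma_0,\ldots,\sigma_{k-1})$. By Step 1 and the schedule $t(s,n)$, the report $I_j(z)$ is available at time $t_j$.

We check that $z$ is a scenario on $\Omega_1$. If $v\in\sigma_n$ with $n<k-1$, then (15) and (18) give

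$$\lambda_v(\tilde\theta)>2\rho_n-\rho_n-\rho_{k-1}\ge0 .$$

So all the $\sigma_n$ lie in $\sigma_{k-1}$, which is the carrier of $\tilde\theta$. The same two relations give

$$\max\{\lambda_v(\theta),\lambda_v(\tilde\theta)\}\le C\sqrt B\,\varepsilon_{n+1}\qquad\text{for }v\notin\sigma_n. \tag{19}$$

Suppose that $m(s)<k-1$ or $s=s_0$. Then $\hat\theta_{t_1}(s)>B\varepsilon_{m(s)+1}$, and (17) gives $\theta(s)\ge(B-C\sqrt B)\varepsilon_{m(s)+1}$. If no vertex of $\sigma_{m(s)}$ charged $s$, then (19) would give $\theta(s)\le C\sqrt B\varepsilon_{m(s)+1}$. We fix $B$ so large that these two inequalities are incompatible. Then Definition 2.3 is satisfied.

*Step 4: the regret.* On $\Omega_1$, the maximum in (9) is at most $C\varepsilon_j$ for $j<k$, by (19), and it is zero for $j=k$. From (6) and (9),

$$\Delta_\theta(\mu)\le Ckt_1+CT\|\tilde\theta-\theta\| .$$

Outside $\Omega_1$ we use $\Delta_\theta(\mu)\le CT$. Hence the regret is at most

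$$C+Ck\,E[\min(t_1,T);\Omega_0]+CT\,E[\|\tilde\theta-\theta\|;\Omega_1]. \tag{20}$$

On $\Omega_0\cap\{\eta_0=s\}$ we have $\min(t_1,T)\le R+1+\min\{T,CL/\theta(s)^2\}$. The first expectation in (20) is therefore at most

$$R+1+\sum_{s:\theta(s)>0}\min\{T\theta(s),CL/\theta(s)\}\le R+1+C\sqrt{LT}\le CR .$$

For the second expectation, put $e_*=L^{-1/2}(L/R)^{1-2^{-k}}$. Since $t_1\ge R$, (17) shows that $t(s,k-1)\ge\theta(s)/(Ce_*^2)$ on $\Omega_1$. This lower bound is deterministic. Doob's inequality for the reversed martingale $\hat\theta_t(s)$ gives

$$E\sup_{t\ge n}|\hat\theta_t(s)-\theta(s)|\le2\sqrt{\theta(s)/n}.$$

Together with (16), this bounds the second expectation by $Ce_*$, and (14) follows. ■

### 3.4 Adaptive policies for distributions with full support

**Proposition 3.8** *Suppose that every $\theta\in\Theta$ has full support and that the model is $k$-solvable for $k=\dim\Theta+1$. Then $\mathcal R(T)\le C\sqrt T$.*

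**Proof.** We use scenarios with $s_0=\eta_0$ and $m\equiv0$. Condition c) of Definition 2.3 now holds automatically. Let $M=\lfloor\log_2T\rfloor$. For $0\le i\le M$, put

$$\rho_i=2\sqrt{(M-i+1)2^{-i}},$$

and let $\theta^i$ be a point of $\Theta$ nearest to $\hat\theta_{2^i}$. Let $i^*$ be the largest $i\le M$ such that $\|\theta^l-\theta^{l-1}\|\le2\rho_{l-1}$ for all $1\le l\le i$. Put $\tilde\theta=\theta^{i^*}$. Since $\rho_{i+1}\le\rho_i/\sqrt2$, for $i\le i^*$ we have $\|\theta^i-\tilde\theta\|\le7\rho_i$. Hence $|\lambda_v(\theta^i)-\lambda_v(\tilde\theta)|\le C_2\rho_i$ for a constant $C_2$.

At time $2^i$ the controller knows whether $i\le i^*$. If so, it permanently marks the vertices with $\lambda_v(\theta^i)>C_2\rho_i$. Every marked vertex lies in the carrier of $\tilde\theta$, and every vertex still unmarked has $\lambda_v(\tilde\theta)\le2C_2\rho_i$.

Let $\sigma_0\subsetneq\cdots\subsetneq\sigma_{l-1}$ be the successive nonempty sets of marked vertices. A simplex has at most $k$ vertices, so $l\le k$, and if $l=k$ then $\sigma_{k-1}$ is the carrier of $\tilde\theta$. If $l<k$, let all the remaining $\sigma_n$ equal this carrier. Let $t_j$ be the time at which $\sigma_{j-1}$ appears for $1\le j\le l$, and put $t_j=\infty$ for $j>l$. This is a reporting rule, and (6) and (9) give

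$$\Delta_\theta(\mu)\le C+C\sum_{i\le M}2^i\rho_i+CT\rho_{i^*}+CT\|\tilde\theta-\theta\| .$$

The sum is at most $C\sqrt T$. Let $\iota$ be the largest $i\le M$ such that $\|\theta^l-\theta\|\le\rho_l$ for all $l\le i$. It exists because $\rho_0\ge1$. Then $\iota\le i^*$, so $\rho_{i^*}\le\rho_\iota$ and $\|\tilde\theta-\theta\|\le8\rho_\iota$. Finally, Hoeffding's inequality gives

$$E\rho_\iota\le\rho_M+2d\sum_{i=1}^M\rho_{i-1}e^{-2(M-i+1)}\le C/\sqrt T .\qquad ■$$

### 3.5 Proof of Theorem 3.1

**Proof of parts a) and b).** The lower bounds are Proposition 3.6, and the upper bound in a) is trivial. For b), take $R=T^{\gamma_k}L^{\beta_k}$ in (14). Then $R^{2-2^{-k}}=TL^{1/2-2^{-k}}$, so the second term in (14) equals $R$.

**Proof of part c).** For the upper bound, take $R=\sqrt{LT}$ and $k=\lceil\log_2L\rceil$ in (14), and note that $(R/L)^{2^{-k}}\le e$.

For the lower bound, the concave piecewise linear function $g_\theta(x_0)$ has a kink along some segment in the relative interior of $\Theta$. So there are $\theta^0$ with full support, a direction $\zeta$, and $\xi>0$ such that, for small $\varepsilon>0$, the points $\theta^\pm=\theta^0\pm\varepsilon\zeta$ lie in $\Theta$ and

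$$g_{\theta^+}(x_0)+g_{\theta^-}(x_0)=2g_{\theta^0}(x_0)-\xi\varepsilon .$$

Let $\mu^\pm$ be the occupation measures of any policy under $\theta^\pm$. Pinsker's inequality gives

$$\|\mu^+-\mu^-\|\le C\sum_t\alpha^t\varepsilon\sqrt t\le C\varepsilon T^{3/2}.$$

Since $\Delta_{\theta^0}(\mu^\pm)\ge-C$, we obtain

$$\Delta_{\theta^+}(\mu^+)+\Delta_{\theta^-}(\mu^-)\ge\xi\varepsilon T-C\varepsilon^2T^{3/2}-C .$$

Take $\varepsilon$ to be a small constant multiple of $T^{-1/2}$.

**Proof of part d).** Let $f$ be average optimal at a relative interior point of $\Theta$. Its average cost from $x_0$, minus $g_\theta(x_0)$, is affine and nonnegative on $\Theta$ and vanishes at that point. It therefore vanishes on $\Theta$, and $f$ has bounded regret by Lemma 3.3a. Proposition 3.6 then forces $\kappa=\infty$.

**Proof of part e).** If $\kappa>\dim\Theta$, Proposition 3.8 gives $\mathcal R(T)\le C\sqrt T$. Since every $\gamma_k$ exceeds $1/2$, Proposition 3.6 forces $\kappa=\infty$. The matching lower bound is in c). ■

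### 3.6 Proof of Theorem 3.2

**The model.** Write $b=\sum_{j\in H}2^{j-1}$ with $H\subset\{1,\ldots,k-1\}$. Let $S=\{-1,1\}^k$, and let $u_i$ be the mean of the $i$th coordinate under $\theta$.

Stage $0$ consists of $x_0$, where the cost is $1$. For $1\le j\le k$, stage $j$ consists of the two states $(j,\pm1)$. In the state $(j,e)$ the controller chooses signs $e_1,\ldots,e_k$ afresh in each period, subject to $e_j=e$, and pays $\sum_ie_is_i$.

The states $(k,\pm1)$, and the states $(j,-1)$ with $j\in H$, are absorbing. From any other state the controller may stay, or may move to either state of the next stage.

At every nonabsorbing state $g_\theta=-\sum_i|u_i|$. Relative to this value, the frozen sign in $(j,e)$ costs $2(eu_j)^+$ per period. A move into an absorbing state $(j,e)$ has $D_\theta=2(eu_j)^+$. Also, $c_\theta-g_\theta\ge0$ on $\mathbb K$.

Put $\ell_j=L$ for $j\in H$ and $\ell_j=1$ otherwise. Let $R=\delta T^{\gamma_k}L^{b/(2^{k+1}-1)}$, with $0<\delta\le1$ fixed, and define

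$$n_0=0,\qquad n_1=R,\qquad n_{j+1}=R\sqrt{n_j/\ell_j}\quad(1\le j<k).$$

Solving the recursion gives $n_k=R^{2-2^{1-k}}L^{-b2^{1-k}}$. Hence

$$R\sqrt{n_k}=\delta^{1/\gamma_k}T,\qquad n_k=o(T). \tag{21}$$

For $1\le j<k$, the ratio $n_{j+1}/n_j$ grows at least as a positive power of $T$.

**Upper bound.** Take $\delta=1$. Always choose each free sign opposite to the sign of the current empirical mean $\hat u_i$. Then $(e_iu_i)^+\le|\hat u_i-u_i|$, so the free signs contribute at most $C\sqrt T$ to the regret.

Unless already absorbed, move to stage $j$ at time $\lceil n_j\rceil$. For $j\notin H$, choose the frozen sign opposite to that of $\hat u_j$. For $j\in H$, choose $-1$ if $\hat u_j>2\sqrt{L/n_j}$, and choose $+1$ otherwise.

By Hoeffding's inequality, absorption at a stage $j\in H$ with $u_j<0$ has probability at most $T^{-2}$. Absorption there with $u_j\ge0$ costs nothing. In the remaining cases, the frozen sign at stage $j$ has expected cost at most $C\sqrt{\ell_j/n_j}$ per period. For every $\theta\in\mathbb P(S)$, the regret is therefore at most

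$$C\Big(\sqrt T+n_1+\sum_{1\le j<k}n_{j+1}\sqrt{\ell_j/n_j}+T/\sqrt{n_k}\Big)\le CR .$$

**Lower bound.** Suppose that $\pi$ has regret at most $R$ for every $\theta$. We use only product distributions, identified with their mean vectors $u$. No constant below depends on $\delta$.

We show by induction, for $j=0,\ldots,k-1$, that there are a vector $u$ and a nonabsorbing state $y_j$ of stage $j$ with these properties:

- $u_i=0$ for $i>j$;
- under $u$, the state $y_j$ is reached by time $Cn_j$ with probability at least a constant $p_j>0$;
- every action at $y_j$ has $c_\theta-g_\theta\ge R/(Cn_{j+1})$.

For $j=0$, take $u=0$ and $y_0=x_0$. Assume the statement for $j$, and put $i=j+1$. By (7), the expected discounted time spent in $y_j$ is at most $Cn_i$. This bound persists if $u_i$ is changed, because the loss at $y_j$ comes from the frozen sign $j$, or from the cost at $x_0$.

*Case $i\notin H$.* For a large constant $K$, stage $i$ is entered by time $Kn_i$ with probability at least $p_j/2$. So some state $(i,e)$ is entered by then with probability at least $p_j/4$. Change $u_i$ to $e/\sqrt{n_i}$. By (8), this probability remains at least a constant $p_i>0$.

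If $i<k$, the loss in $y_i=(i,e)$ is at least $2/\sqrt{n_i}=2R/n_{i+1}$, and the induction continues. If $i=k$, then (7) gives $R\ge T/(C\sqrt{n_k})$. This contradicts (21) for small $\delta$.

*Case $i\in H$.* Change $u_i$ to $\xi\sqrt{L/n_i}$, where $0<\xi\le1$. Since $n_jL/n_i\to0$, the law of the process up to time $Cn_j$ changes by $o(1)$ in total variation. So under the new vector, stage $i$ is entered by time $Kn_i$ with probability at least $p_j/2$, for a constant $K$ independent of $\xi$.

Let $F$ be the event of entering $(i,-1)$ by that time. If the sign of $u_i$ is reversed, this move has $D_\theta=2\xi\sqrt{L/n_i}$. By (7), the probability of $F$ under the reversed vector is at most $CR\sqrt{n_i}/(\xi T)$. Since $i<k$, (21) shows that this is at most $T^{-\omega}$ for large $T$, where $\omega>0$ depends only on $k$.

The $\chi^2$ divergence between the two distributions is at most $6\xi^2L/n_i$. Hence (8) gives, under the unreversed vector,

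$$P(F)^2\le T^{6K\xi^2-\omega}.$$

Choose $\xi$ with $6K\xi^2<\omega$. Then $y_i=(i,+1)$ is entered by time $Kn_i$ with probability at least $p_j/4$. The loss there is at least $2\xi R/n_{i+1}$, so the induction continues.

Since $k\notin H$, the last step always yields the contradiction. ■

## 4. Concluding remarks

In a finite model with a poorly known cost, the exponent of the minimax regret is determined by the depth and by whether the optimal average cost is affine in $\theta$. The gaps in (2) make estimates improve themselves. For example, if some family of policies has worst-case regret $o(T)$, then another has regret $O(T^{2/3})$. If some family has regret $o(T^{2/3})$, then another has regret $O(T^{4/7}(\log T)^{1/7})$.

Asymptotic discount optimality does not detect these distinctions. In the model of Subsection 3.6 with $k=1$, the empirical policy of (Hilgert & Minjárez-Sosa, 2009) leaves $x_0$ by time $2$. Its worst-case regret is therefore of order $T$, whereas $\mathcal R(T)\asymp T^{2/3}$.

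The two requirements are nevertheless compatible. The decision rules of that policy depend only on the observed disturbances, and by Lemma 3.6 of that paper their discrepancies tend to zero uniformly over a finite state space. Switching to those rules at time $\lceil T^2\rceil$ makes any of our policies asymptotically discount optimal, and changes its cost by at most $CT\alpha^{T^2}\le C$.

Two finer questions remain open. For a given model of finite depth at least two, we have not determined where its regret lies between the two bounds of Theorem 3.1b. We also do not know whether the logarithmic factors in Theorem 3.1c can be removed when $\Theta$ meets the boundary of $\mathbb P(S)$.
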